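# A Square-Root Law for Exact Signed Inner Products with Standard MaxSim

Claude

*Autonomous unpublished manuscript*

## Abstract

Killingback, Ingale, Zamani and Musco showed that MaxSim reproduces inner products of non-negative $k$-sparse vectors in $O(k)$ space. They also showed that it fails on signed vectors when the dimension is fixed and each nonzero entry receives one embedding, and they asked whether more embeddings would help. We show that they do over every finite vocabulary, and we determine the cost.

Let $n$ be a sufficiently large vocabulary size. Suppose queries may use $a$ embeddings per nonzero entry, where $\max(k,\log^2 n)\le a\le n$. Then the fewest real coordinates per $k$-sparse document with which standard MaxSim computes all signed inner products exactly is
$$\Theta\Big(k\sqrt{\log n/\log a}\Big).$$
If instead documents may use $b$ embeddings, where $(k\log n)^2\le b\le n$, the fewest coordinates per nonzero query entry is $\Theta(\sqrt{\log n/\log b})$. The upper bounds come from two explicit constructions with unnormalized embeddings in $\mathbb R^{11}$. The lower bounds hold in every dimension and for arbitrary encoders.

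## 1 Introduction

Late-interaction retrievers such as ColBERT [7] represent queries and documents by sets of embeddings and compare them as follows.

**Definition 1.1 (MaxSim).** For finite $\mathcal U,\mathcal V\subset\mathbb R^M$ with $\mathcal V\neq\emptyset$,
$$S(\mathcal U,\mathcal V)=\sum_{\mathbf m\in\mathcal U}\max_{\mathbf t\in\mathcal V}\langle\mathbf m,\mathbf t\rangle .$$

A maximum can easily reward a match. Penalizing a match, as a negated query term requires, is harder. Killingback et al. [8] made this asymmetry precise. Non-negative sparse inner products can be computed in $\mathbb R^3$ with one embedding per nonzero entry and a shared zero vector. With the same number of embeddings, signed inner products over $n$ vocabulary items require dimension $n$. They recover $O(k)$ space by changing the similarity to Signed MaxSim, and they leave open what standard MaxSim can do with additional embeddings.

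We study that question in the following model. Vocabulary items, called *keys*, are the integers $0,\dots,n-1$. We write $\|\mathbf u\|_0$ for the number of nonzero entries of $\mathbf u$. Logarithms are binary.

**Definition 1.2 (Exact Encoding).** Let $a,b,M\ge1$ and $1\le k\le n$ be integers. An *exact encoding* consists of a finite shared set $\mathcal F\subset\mathbb R^M$ and arbitrary maps $\mathcal U,\mathcal V$ from vectors to subsets of $\mathbb R^M$. For every $\mathbf u\in\mathbb R^n$ and every $k$-sparse $\mathbf v\in\mathbb R^n$, they must satisfy
$$|\mathcal U(\mathbf u)|\le a\|\mathbf u\|_0,\qquad |\mathcal V(\mathbf v)|\le b,\qquad S\big(\mathcal U(\mathbf u),\mathcal V(\mathbf v)\cup\mathcal F\big)=\langle\mathbf u,\mathbf v\rangle .$$
The *document size* is $bM$ and the *query size* is $aM$.

As in [8], shared vectors are free, embeddings need not be normalized, and size counts real coordinates.

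**Theorem 1.1 (Square-Root Law).** The following hold for all sufficiently large $n$, with absolute implied constants.

1. Given $a$ with $\max(k,\log^2n)\le a\le n$, the minimum document size of an exact encoding is $\Theta\big(k\sqrt{\log n/\log a}\big)$.
2. Given $b$ with $(k\log n)^2\le b\le n$, the minimum query size of an exact encoding is $\Theta\big(\sqrt{\log n/\log b}\big)$.

The theorem combines three findings.

**1. Negation Needs Fewer Embeddings Than a Key Has Digits.** The obvious way to penalize a match is to reward every mismatch at its first differing digit. This spends one document embedding per digit of each key. We show that, up to a constant, the square root of the number of digits suffices. For example, for every $k$, there is an exact encoding with $O(\log n)$ embeddings per query entry and $O(k\sqrt{\log n})$ per document.

**2. The Cost Cannot Be Shared Among a Document's Entries.** Every exact encoding has document size $s$ satisfying $k^2\log n\le32s^2\log(2as)$. A direct dimension argument gives a lower bound on $s$ that scales with $\sqrt k$. We obtain the full factor $k$, even when every embedding depends on the whole document. So in the range of part 1, Signed MaxSim saves an unbounded factor whenever $a=n^{o(1)}$. The inequality also rules out exact encodings of an infinite vocabulary with finite $a,b,M$.

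**3. Queries Obey the Same Law.** Reversing the roles of query and document in our main identity gives a second encoding, with optimally short queries and longer documents.

Section 2 reviews earlier work. Section 3 gives the constructions. Section 4 proves the lower bounds and deduces Theorem 1.1.

## 2 Related Work

### 2.1 Capacity of Retrieval Models

The closest work is [8]. We use its non-negative construction as a subroutine, its quadratic method of selecting keys, and its hard queries $-\mathbf e_i$. Its impossibility proof is a rank argument that needs a single input-dependent embedding on each side.

Other recent results limit single-vector models. Weller et al. [13] relate dimension to the realizable sets of top results. Jayaram [5] and Jayaram et al. [6] bound the dimension needed to approximate MaxSim by an inner product. Agarwal et al. [1] prove an exponential separation for ranking. Their multi-vector construction handles negated literals with one dimension and one document embedding per Boolean variable. We know of no published matching bounds for the model of Definition 1.2.

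### 2.2 Sources of the Techniques

Storing many digits in a few real numbers is familiar from the capacity theory of neural networks [10, 2], and it underlies the square-root memorization bound of Vardi et al. [12]. Those constructions use depth to decode the digits. MaxSim is a single sum of maxima, so we must instead cancel the unread digits exactly.

Making a piecewise affine function convex by adding large hinge functions is classical in difference-of-convex decomposition [11]. Splitting a mismatch by its first differing digit is a standard device for prefix trees. Our lower bounds count sign patterns, as in [4], and weight the branches of a random search by their inverse probabilities, as in [9]. The simple query-side bound is in the spirit of Helly-type theorems for hypersurfaces [3].

## 3 Exact Signed Inner Products with Sub-Logarithmic Overhead

This section proves the following result.

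**Theorem 3.1.** Let $r\ge2$ and $L\ge1$ be integers, and let $k\le n\le r^{L^2}$. There are exact encodings with $M=11$, $\mathcal F=\emptyset$, and either of the following budgets:

- **(A)** $a\le4rL^2$ and $b\le20kL$;
- **(B)** $a\le7L$ and $b\le12krL^2$.

By enlarging the vocabulary, we may assume $n=r^{L^2}$. We view a key as an $L\times L$ array of digits and store it in $L$ real numbers. Equality is tested one row at a time, and every test reuses the same $L$ numbers. The later rows contaminate each test. We arrange for the total contamination to depend only on the stored key, so that one correction per row removes it. Thus $O(L)$ embeddings handle $L^2$ digits.

### 3.1 Reduction to Negated Membership

We use the following fact from [8, Theorem 3.1 and its proof]. Let $\alpha,\beta$ be finitely supported non-negative vectors. There are sets $\mathcal U_\alpha,\mathcal V_\beta\subset\mathbb R^3$, depending only on $\alpha$ and $\beta$ respectively, such that
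$$|\mathcal U_\alpha|=\|\alpha\|_0,\qquad|\mathcal V_\beta|=\|\beta\|_0+1,\qquad\mathbf 0\in\mathcal V_\beta,\qquad S(\mathcal U_\alpha,\mathcal V_\beta)=\langle\alpha,\beta\rangle .$$
We call such an inner product a *lookup*.

We may also let a query be a list with repetitions. Replacing vectors that lie on a common ray by their sum turns the list into a set with the same scores.

**Lemma 3.1 (Reduction).** Suppose each key $i$ has a list $\mathcal A(i)$ of vectors in $\mathbb R^7$ and a non-negative vector $\alpha(i)$. Suppose each set $D$ of between $1$ and $k$ keys has a set $\mathcal B(D)\subset\mathbb R^7$ and a non-negative vector $\beta(D)$. Assume that, for a constant $c$ and all $i,D$,
$$S\big(\mathcal A(i),\mathcal B(D)\cup\{\mathbf 0\}\big)+\langle\alpha(i),\beta(D)\rangle=c-\mathbf 1[i\in D].\tag{1}$$
If $|\mathcal A(i)|+\|\alpha(i)\|_0\le a_0$ and $|\mathcal B(D)|+\|\beta(D)\|_0\le b_0$, then there is an exact encoding with $a=a_0+2$, $b=b_0+2k+1$, $M=11$ and $\mathcal F=\emptyset$.

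*Proof.* Encode the zero query by $\emptyset$ and the zero document by $\{\mathbf 0\}$. Otherwise let $D$ be the support of $\mathbf v$ and let $\omega=\|\mathbf v\|_\infty$. Then
$$u_iv_i=-|u_i|\,\omega\,\mathbf 1[i\in D]+|u_i|\big(\omega+\operatorname{sgn}(u_i)v_i\big)\mathbf 1[i\in D].$$
Introduce new coordinates $(j,\sigma)$, for keys $j$ and signs $\sigma=\pm1$, and form the non-negative vectors
$$\alpha'=\sum_{i:\,u_i\ne0}|u_i|\big(\alpha(i)\oplus\mathbf e_{(i,\operatorname{sgn}u_i)}\big),\qquad\beta'=\omega\beta(D)\oplus\sum_{j\in D,\ \sigma=\pm1}(\omega+\sigma v_j)\,\mathbf e_{(j,\sigma)} .$$
By (1),
$$\langle\mathbf u,\mathbf v\rangle=\sum_{i:\,u_i\neq0}S\big(|u_i|\mathcal A(i),\,\omega\mathcal B(D)\cup\{\mathbf 0\}\big)+\langle\alpha',\beta'\rangle-c\,\omega\|\mathbf u\|_1 .$$

Place the vectors for the first term in seven coordinates and those for the lookup in three other coordinates. The two groups are orthogonal and the document contains $\mathbf 0$, so their scores add.

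Give all document vectors, including $\mathbf 0$, an eleventh coordinate $-\omega$. Give the existing query vectors an eleventh coordinate $0$. The additional query vector $c\|\mathbf u\|_1\mathbf e_{11}$ then supplies the last term. Counting the vectors gives the stated budgets. ∎

### 3.2 Testing One Row of Digits

Put $R=r^L$. Write a key $x$ in base $R$ as *rows* $x_1,\dots,x_L$, and write each row $x_g$ in base $r$ as *digits* $x_{g,1},\dots,x_{g,L}$. In both expansions the most significant entry comes first. A *prefix* is a sequence of initial rows, such as $x_{<g}$ or $x_{\le g}$.

Let $x_g^{(\ell)}$ be the integer formed by the first $\ell$ digits of row $g$, so that
$$x_g^{(0)}=0,\qquad x_g^{(\ell)}=r\,x_g^{(\ell-1)}+x_{g,\ell}.$$

**Definition 3.1 (Packed Columns).** Let $\varepsilon=1/(4R)$. For $0\le\ell\le L$, define
$$P_\ell(x)=\sum_{g=1}^L\varepsilon^g\,x_g^{(\ell)} .$$

The next lemma penalizes a matching row using only a sum of convex functions of these numbers.

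**Lemma 3.2 (Row Identity).** There are functions $f_0,\dots,f_{2L}:\mathbb R^2\to\mathbb R$, positions $\ell(\tau)\in\{1,\dots,L\}$ for $0\le\tau\le2L$, and non-negative functions $J_1,\dots,J_L$ on keys, with the following properties. Write $\xi_\tau(x)=\big(P_{\ell(\tau)-1}(x),P_{\ell(\tau)}(x)\big)$.

1. Each $f_\tau$ is a maximum of affine functions, called its *pieces*. There are $12L+3$ pieces in total.
2. Every prefix $q=(y_1,\dots,y_g)$ with $g\ge1$ has a list $\Theta(q)$ of $rL+1$ pairs $(\tau,\theta)$, where $\theta\in\mathbb R^2$, such that every key $x$ with $x_{<g}=y_{<g}$ satisfies
$$\sum_{(\tau,\theta)\in\Theta(q)}f_\tau\big(\varepsilon^{-g}\xi_\tau(x)-\theta\big)=J_g(x)-\mathbf 1[x_g=y_g].\tag{2}$$
3. In each term of (2), a maximizing piece can be chosen that depends on $x$ only through $x_{g,\ell}$ and $\operatorname{sgn}\big(x_g^{(\ell-1)}-y_g^{(\ell-1)}\big)$, where $\ell=\ell(\tau)$.

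*Proof.* **Step 1: Local coordinates.** Define
$$z_\ell=\varepsilon^{-g}P_\ell(x)-\sum_{g'\le g}\varepsilon^{g'-g}y_{g'}^{(\ell)},\qquad\delta_\ell=z_\ell-rz_{\ell-1}.$$
Then $z_0=0$. Since the earlier rows agree,
$$z_\ell=x_g^{(\ell)}-y_g^{(\ell)}+\sum_{g'>g}\varepsilon^{g'-g}x_{g'}^{(\ell)},\qquad\delta_\ell=x_{g,\ell}-y_{g,\ell}+\sum_{g'>g}\varepsilon^{g'-g}x_{g',\ell}.$$
Both tail sums lie in $[0,\frac14]$, because $(R-1)\varepsilon/(1-\varepsilon)\le\frac14$. In particular $|z_\ell|\le R$. The number $\eta_\ell=\delta_\ell+y_{g,\ell}$ depends only on $x$, $g$ and $\ell$.

**Step 2: Subtracting a hinge.** For $\sigma\in\{-1,0,1\}$, let $h_\sigma(z)=\sigma z-|\sigma|/2$, and let
$$H(z)=\max_\sigma h_\sigma(z)=\max\big(|z|-\tfrac12,\,0\big).$$
If $z$ is within $\frac14$ of an integer of sign $\sigma$, then $h_\sigma(z)$ exceeds the other two pieces by at least $\frac14$.

Let $\sigma\circ\sigma'$ equal $\sigma$ when $\sigma\ne0$ and $\sigma'$ otherwise. With $C=12R$, define the nine-piece convex function
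$$F(z,z')=\max_{\sigma,\sigma'}\Big[C\,h_\sigma(z)+C\,h_{\sigma'}(z'-rz)-h_{\sigma\circ\sigma'}(z')\Big].$$
At $(z_{\ell-1},z_\ell)$, the maximum is attained by
$$\sigma=\operatorname{sgn}\big(x_g^{(\ell-1)}-y_g^{(\ell-1)}\big),\qquad\sigma'=\operatorname{sgn}(x_{g,\ell}-y_{g,\ell}).$$
Indeed, any other choice loses at least $C/4=3R$ in the first two terms and gains at most $2R+\frac12$ in the third. Base-$r$ expansions compare lexicographically, so $\sigma\circ\sigma'$ is the sign of $x_g^{(\ell)}-y_g^{(\ell)}$. Hence
$$F(z_{\ell-1},z_\ell)=C\,H(z_{\ell-1})+C\,H(\delta_\ell)-H(z_\ell).$$

**Step 3: Cancellation.** Since $H(z_0)=0$, a weighted sum of these equations telescopes:
$$\sum_{\ell=1}^LC^{L-\ell}F(z_{\ell-1},z_\ell)=\sum_{\ell=1}^LC^{L-\ell+1}H(\eta_\ell-y_{g,\ell})-H(z_L).$$
Let $H^-(z)=\max(|z|-\frac12,-\frac14)$. By Step 1, $H^-(z_L)-H(z_L)=-\frac14\mathbf 1[x_g=y_g]$. Adding $H^-(z_L)$ and the hinges for all remaining digit values gives
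$$\begin{aligned}&\sum_\ell C^{L-\ell}F(z_{\ell-1},z_\ell)+\sum_\ell\sum_{d\ne y_{g,\ell}}C^{L-\ell+1}H(\eta_\ell-d)+H^-(z_L)\\&\qquad=\sum_\ell\sum_{d=0}^{r-1}C^{L-\ell+1}H(\eta_\ell-d)-\tfrac14\mathbf 1[x_g=y_g].\end{aligned}$$
The double sum on the right is non-negative and does not depend on $y$. Call it $J_g(x)/4$, and multiply the identity by $4$.

For each position $\ell$, take the two functions $4C^{L-\ell}F(z,z')$ and $4C^{L-\ell+1}H(z'-rz)$. At position $L$, take also $4H^-(z')$. These are the $f_\tau$, and they have $9L+3L+3$ pieces.

The left side has $L+(r-1)L+1$ terms. Each evaluates some $f_\tau$ at $(z_{\ell-1},z_\ell)$ or at $(z_{\ell-1},z_\ell+y_{g,\ell}-d)$. Both points have the form $\varepsilon^{-g}\xi_\tau(x)-\theta$ with $\theta$ independent of $x$. This proves properties 1 and 2.

For property 3, Step 2 gives the maximizing piece of $F$. The maximizing pieces of $H$ and $H^-$ are determined by $\operatorname{sgn}(x_{g,\ell}-d)$ and by $\sigma\circ\sigma'$, respectively. ∎

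### 3.3 Combining the Rows

Identity (2) applies only when the earlier rows agree. We use a quadratic to switch each test off otherwise.

Let $\Gamma\ge1$ be an integer bounding $|\lambda(\varepsilon^{-g}\xi_\tau(x)-\theta)|$. Here $\lambda$ ranges over all $12L+3$ pieces, $\theta$ over the shifts in all lists, and $g,\tau,x$ over all their values. These ranges are finite.

The keys extending a prefix $p$ form an integer interval $[p^-,p^+]$. Define
$$\psi_p(Z)=3\Gamma\,\big(2(Z-p^-)+1\big)\big(3(p^+-Z)+1\big).$$
At integers, $\psi_p$ is a nonzero multiple of $3\Gamma$, and it is positive exactly on $[p^-,p^+]$. It is injective on the integers because the sum of its roots is not an integer.

Add $\psi_{x_{<g}}(x)$ to each term of (2). The right side becomes
$$K_g(x)-\mathbf 1[x_g=y_g],\qquad\text{where }K_g(x)=J_g(x)+(rL+1)\,\psi_{x_{<g}}(x)\ge0.\tag{3}$$
Let $K_0=\max_{g,x}K_g(x)$ and $K=R(K_0+1)$.

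For a nonempty set $D$ of at most $k$ keys, consider the tree whose *nodes* are the prefixes of keys in $D$. Let $E(p)=1$ if $p$ is a node and $E(p)=0$ otherwise. Let $N(p)\le R$ be the number of children of $p$. The tree has at most $kL$ internal nodes and at most $kL$ edges.

Both constructions will make row $g$ of a query key $i$ contribute
$$K^{L-g}\big(K\,E(i_{<g})-E(i_{\le g})\big).\tag{4}$$
These contributions sum to $K^L-\mathbf 1[i\in D]$, as (1) requires. Below, $\phi(Z)=(1,Z,Z^2)$.

### 3.4 Short Documents

*Proof of Theorem 3.1(A).* For every $j\in D$, every $\tau$ and every piece $\lambda$ of $f_\tau$, put into $\mathcal B(D)$ the vector
$$\Big(\phi(j+n\tau),\ \langle\nabla\lambda,\xi_\tau(j)\rangle,\ \nabla\lambda,\ \lambda(0)\Big)\in\mathbb R^7.$$
Fix a query key $i$ and a row $g$, and let $p=i_{<g}$. We build the bracket in (4) from three parts.

**Part 1: The row test.** For each $(\tau,\theta)\in\Theta(i_{\le g})$, use the query vector $(\mathbf c,\varepsilon^{-g},-\theta,1)$, where $\mathbf c$ is the coefficient vector of $Z\mapsto\psi_p(Z-n\tau)$. Its inner product with the document vector for $(j,\tau',\lambda)$ is
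$$\psi_p\big(j+n(\tau'-\tau)\big)+\lambda\big(\varepsilon^{-g}\xi_{\tau'}(j)-\theta\big).$$
The second term has absolute value at most $\Gamma$. So the inner product is positive if $\tau'=\tau$ and $j$ extends $p$, and it is negative otherwise.

If $p$ is not a node, all these query vectors select $\mathbf 0$. If $p$ is a node, let $j(p)$ be the unique key in $D$ maximizing $\psi_p$. This key extends $p$. Its lead over every other key is at least $3\Gamma$, so all these query vectors select it. By (3), their total score is
$$K_g(j(p))-\mathbf 1[i_g=j(p)_g].$$

**Part 2: The other children.** The row test handles one child of each internal node $p$, namely the child leading to $j(p)$. Call all other children *spare*. A tree with $|D|$ leaves has $\sum_p(N(p)-1)=|D|-1$ spare nodes.

For a digit string $e$ whose last digit lies in row $g$, let $\rho(e)$ count the spare nodes with $g$ rows that begin with $e$. Store $\rho(e)$ in coordinate $e$ of $\beta(D)$. Over all rows, this uses at most $kL$ nonzero entries.

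In $\alpha(i)$, put a $1$ at each string obtained by truncating $i$ at a digit of row $g$ and changing that digit. There are $(r-1)L$ such strings. A node with $g$ rows begins with one of them exactly when it is a child of $p$ other than $i_{\le g}$, and that string is then unique. The lookup therefore returns
$$N(p)-1-\mathbf 1[i_{\le g}\text{ is spare}]$$
if $p$ is a node, and $0$ otherwise.

**Part 3: The correction.** Use a separate coordinate for each prefix. The query has a $1$ at $i_{<g}$. At each node $p$ with $g-1$ rows, the document has the entry
$$K-K_g(j(p))-N(p)+1\ge0 .$$

The three parts sum to $K-E(i_{\le g})$ when $i_{<g}$ is a node, and to $0$ otherwise. Multiplying the row-$g$ query vectors and entries of $\alpha(i)$ by $K^{L-g}$ gives (4).

Lemma 3.1 now applies with $a_0=L(rL+1)+(r-1)L^2+L$ and $b_0=(12L+3)k+2kL$. It yields $a\le4rL^2$ and $b\le20kL$. ∎

**Precision.** We may take $\Gamma$ and $K$ to be $r^{O(L^2)}$. For inputs with entries in $\{0,\pm1\}$, the document coordinates in (A) are then rationals with $O(L^2\log r)$ bits. For $n=r^{L^2}$ this is $O(\log n)$, the same order as in the non-negative construction of [8]. The query coordinates use $O(L^3\log r)$ bits.

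### 3.5 Short Queries

*Proof of Theorem 3.1(B).* Now the query stores the packed columns. Let $\mathcal A(i)$ consist of the $2L+1$ vectors
$$\mathbf m_\tau(i)=\big(\phi(i+n\tau),\ \xi_\tau(i)\big)\in\mathbb R^5\subset\mathbb R^7 .$$

**Step 1: A large document set.** Let $q$ be a node with $g\ge1$ rows and parent $p$, and let $(\tau,\theta)\in\Theta(q)$. Define $\mathcal W_{q,\tau,\theta}$ to contain $\mathbf 0$ and, for each piece $\lambda$ of $f_\tau$, the vector $\mathbf t$ satisfying
$$\big\langle(\phi(Z),\xi),\mathbf t\big\rangle=K^{L-g}\big(\psi_p(Z-n\tau)+\lambda(\varepsilon^{-g}\xi-\theta)\big)\quad\text{for all }Z,\xi.$$
Call this set *active* for $\mathbf m_{\tau'}(i)$ if $\tau'=\tau$ and $i$ extends $p$. By the choice of $\Gamma$, the maximum inner product over an inactive set is $0$. Over an active set it is
$$K^{L-g}\big(\psi_p(i)+f_\tau(\varepsilon^{-g}\xi_\tau(i)-\theta)\big).$$

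Let $\mathcal W$ be the Minkowski sum of all these sets. A maximum over $\mathcal W$ is the sum of the maxima over its summands. Applying (3) to each child of $i_{<g}$ gives
$$S(\mathcal A(i),\mathcal W)=\sum_gK^{L-g}\big(N(i_{<g})K_g(i)-E(i_{\le g})\big),$$
where $N(p)=0$ if $p$ is not a node.

**Step 2: The correction.** Use two lookup coordinates for each prefix. At $i_{<g}$, the query has entries $K^{L-g}(K_0-K_g(i))$ and $K^{L-g}$. At each internal node $p$, the document has entries $N(p)$ and $K-K_0N(p)$. All entries are non-negative, and adding this lookup gives (4).

**Step 3: Pruning.** For each $\mathbf m_\tau(i)$, select a maximizer in $\mathcal W$ as follows. Take $\mathbf 0$ from every inactive summand, and take the piece specified by Lemma 3.2(3) from every active one. Let $\mathcal B(D)$ be the set of selected vectors over all $i$ and $\tau$. Since $\mathbf 0\in\mathcal W$, replacing $\mathcal W$ by $\mathcal B(D)\cup\{\mathbf 0\}$ changes none of the scores.

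To count these vectors, fix $\tau$ and put $\ell=\ell(\tau)$. Let $p=i_{<g}$ be the longest prefix of $i$ that is an internal node. The node $p$ determines which summands are active. It also determines the selected pieces for all rows before $g$.

The pieces for row $g$ are determined by the digit $i_{g,\ell}$ and by the comparisons of $i_g^{(\ell-1)}$ with $N(p)$ fixed integers. This leaves at most $r(2N(p)+1)\le3rN(p)$ possibilities. Summing over $p$ and $\tau$,
$$|\mathcal B(D)|\le3rkL(2L+1)\le9krL^2 .$$
Lemma 3.1 applies with $a_0=4L+1$ and $b_0=9krL^2+2kL$. It yields $a\le7L$ and $b\le12krL^2$. ∎

## 4 The Size Bottleneck of Exact Negation

Both lower bounds start from one observation. Suppose the query $-\mathbf e_i$ gives a document the score $0$. Then some assignment of query embeddings to document embeddings has value exactly $0$. On a document with score $-1$, every assignment has value at most $-1$. Fixing an assignment therefore imposes a nontrivial linear constraint.

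### 4.1 Documents

**Theorem 4.1.** The document size $s=bM$ of every exact encoding satisfies
$$s\ge k\qquad\text{and}\qquad k^2\log n\le32\,s^2\log(2as).$$

To obtain the factor $k^2$, we ask about $k/2$ queries at a time. A fixed batch has few joint outcomes, but the queries must be chosen adaptively for each to make progress. Choosing them at random lets us control the cost of this adaptivity.

*Proof.* **Step 1: Affine functions.** List the embeddings in $\mathcal V(\mathbf v)$, padding to length $b$ with elements of $\mathcal V(\mathbf v)\cup\mathcal F$. This gives a point $\mathbf t\in\mathbb R^s$.

Each query embedding has at most $b+1$ options: one of the listed vectors, or its best vector in $\mathcal F$ if $\mathcal F\ne\emptyset$. For a fixed query, an *assignment* of options defines an affine function of $\mathbf t$. The score is the maximum of these finitely many functions.

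The scores of the queries $\mathbf e_0,\dots,\mathbf e_{k-1}$ thus define a map $\mathbb R^s\to\mathbb R^k$ whose image lies in finitely many affine subspaces of dimension at most $s$. By exactness this map is onto. Hence $s\ge k$.

From now on, documents are indicator vectors of $k$-element sets $D$, with points $\mathbf t(D)$. The *answer* of $D$ to a key $i$ consists of the bit $\mathbf 1[i\in D]$ and the maximizing assignment for the query $-\mathbf e_i$. Each query embedding breaks ties in favor of its first option.

**Step 2: Counting answers.** Put $\kappa=\lceil k/2\rceil$. The assignments for $\kappa$ fixed keys are determined by the signs of $T\le\kappa a\binom{b+1}2$ affine functions on $\mathbb R^s$.

By the standard face count for hyperplane arrangements, these functions have at most $\sum_{j\le s}2^j\binom Tj\le(2T+1)^s$ sign vectors, with zero signs allowed. Since $\kappa,b\le s$, the number of joint answers to $\kappa$ fixed keys is at most
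$$2^\kappa\big(\kappa a(b+1)^2\big)^s\le\Pi,\qquad\text{where }\Pi=(2as)^{3s}.$$

**Step 3: A potential.** For a nonempty family $X$ of $k$-sets, let $Z(X)$ be the set of keys that belong to some but not all members of $X$. Define
$$w(X)=\max(1,|Z(X)|),\qquad\Phi(X)=\dim\operatorname{aff}\{\mathbf t(D):D\in X\}+k-\Big|\bigcap_{D\in X}D\Big| .$$
Neither quantity increases on passing to a nonempty subfamily, and $0\le\Phi\le s+k$.

Split $X$ according to the answers to a key $i\in Z(X)$. We claim that each resulting part $Y$ has $\Phi(Y)\le\Phi(X)-1$.

*Case 1: the members of $Y$ contain $i$.* Their common intersection is larger than that of $X$.

*Case 2: the members of $Y$ omit $i$.* Their common assignment defines an affine function that vanishes at all their points. This function is at most $-1$ at any member of $X$ containing $i$. So the affine dimension drops.

**Step 4: Random splitting.** We prove by induction on $|X|$ that
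$$|X|\le w(X)^{\kappa-1}\,\Pi^{\lceil\Phi(X)/\kappa\rceil}.\tag{5}$$
This is clear when $|X|=1$. Otherwise $\Phi(X)\ge1$, and we can fix a key $i_1\in Z(X)$.

Split $X$ by its answers to $i_1$, and then perform $\kappa-1$ further rounds. In each round, split every current part $Y$ with $|Y|\ge2$ by an independent uniform key from $Z(Y)$. For a singleton part, ask $i_1$ again, which leaves the part unchanged.

Each final part has a *record*, consisting of its keys $(i_2,\dots,i_\kappa)\in Z(X)^{\kappa-1}$ and its $\kappa$ answers. By Step 2, there are at most $w(X)^{\kappa-1}\Pi$ possible records.

A record determines its final part $Y$ and all the earlier parts $Y'\supseteq Y$. At the part $Y'$, the recorded key is chosen with probability at most $1/w(Y')\le1/w(Y)$. So the record occurs with probability at most $w(Y)^{-(\kappa-1)}$. Summing over records,
$$\mathbb E\sum_{\text{final parts }Y}w(Y)^{\kappa-1}\le w(X)^{\kappa-1}\,\Pi .$$
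Fix an outcome for which the sum is at most this bound.

Every final part $Y$ is a proper subfamily of $X$. It is either a singleton or, by Step 3, satisfies $\Phi(Y)\le\Phi(X)-\kappa$. In both cases, using the induction hypothesis in the second,
$$|Y|\le w(Y)^{\kappa-1}\,\Pi^{\lceil\Phi(X)/\kappa\rceil-1}.$$
Summing over the final parts proves (5).

**Step 5: All documents.** Apply (5) to the family of all $k$-sets. We have $\kappa-1\le k/2$, and $s\ge k$ gives $\lceil(s+k)/\kappa\rceil\le5s/k$. Therefore
$$(n/k)^k\le\binom nk\le n^{k/2}(2as)^{15s^2/k}.$$
Taking logarithms and using $k\le s$ again,
$$\frac k2\log n\le k\log k+\frac{15s^2}k\log(2as)\le\frac{16s^2}k\log(2as).\qquad∎$$

### 4.2 Queries

**Theorem 4.2.** Every exact encoding satisfies $\log n\le a^2(M+1)\log(2b+2)$.

*Proof.* List the embeddings of $-\mathbf e_i$, padding to length $a$ with zero vectors. Append to each embedding its maximum inner product with $\mathcal F$, or $0$ if $\mathcal F$ is empty. This gives a point $\mathbf m(i)\in\mathbb R^{a(M+1)}$. The score of the document $\mathbf e_j$ is a maximum of at most $(b+1)^a$ linear functions of $\mathbf m(i)$, and these functions depend only on $j$.

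Let $n_d$ be the largest size of a set of keys whose points span dimension at most $d$. Each query $-\mathbf e_i$ gives some document the score $-1$, so $n_0=0$.

Take a nonempty set of keys spanning dimension at most $d$, and fix a member $j$. Every other member lies in the kernel of one of the functions for $\mathbf e_j$. Each of these functions is at most $-1$ at $\mathbf m(j)$, so each kernel meets the span in a proper subspace. Thus
$$n_d\le1+(b+1)^an_{d-1}.$$
By induction, $n_d\le(2b+2)^{ad}$. Taking $d=a(M+1)$ proves the theorem. ∎

### 4.3 Matching the Bounds

*Proof of Theorem 1.1.* **Part 1.** Choose $r=\lfloor a^{1/3}\rfloor$ and $L=\lceil\sqrt{\log n/\log r}\rceil$. For large $n$ we have $2\le r\le n$, so $L^2\le4\log n/\log r$. Then
$$4rL^2\le16a^{1/3}\log n\le16a^{5/6}\le a .$$
Theorem 3.1(A) gives document size at most $220kL=O\big(k\sqrt{\log n/\log a}\big)$.

The lower bound is immediate if $s>k\log n$. Otherwise $s\le a^{3/2}$, so $2as\le a^3$. Theorem 4.1 then gives $s\ge k\sqrt{\log n/(96\log a)}$.

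**Part 2.** Choose $r=\lfloor b^{1/3}\rfloor$ and define $L$ by the same formula. For large $n$,
$$12krL^2\le48b^{1/3}k\log n\le48b^{5/6}\le b .$$
Theorem 3.1(B) gives query size at most $77L=O\big(\sqrt{\log n/\log b}\big)$. Theorem 4.2 gives the matching bound $2(aM)^2\ge\log n/\log(2b+2)$. ∎

## 5 Conclusion

Additional embeddings let standard MaxSim compute signed inner products exactly over any finite vocabulary, but no fixed budget serves all vocabularies. For large $n$ and $\max(k,\log^2n)\le a\le n$, the optimal document size exceeds the $O(k)$ budget of Signed MaxSim by a factor of order $\sqrt{\log n/\log a}$. When $a$ is polylogarithmic in this range, the factor is $\sqrt{\log n/\log\log n}$. A constant factor is possible in this range exactly when $a=n^{\Omega(1)}$.

Several questions remain. Our two optimal sizes come from different encodings, and we do not know whether both overheads can be $O(\sqrt{\log n})$ at once. The document bounds need not match when $a$ is very small or when $k$ is superpolynomial in $a$. We have also not determined whether the same budgets are attainable in $\mathbb R^3$. Finally, our lower bounds concern exact scores. They place no limit on approximate scores or on rankings.

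## References

[1] M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

[2] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[3] M. Deza, P. Frankl. A Helly type theorem for hypersurfaces. *Journal of Combinatorial Theory, Series A* 45, 1987.

[4] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[5] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

[6] R. Jayaram, H. Lin, V. Mirrokni, D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

[7] O. Khattab, M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. *SIGIR*, 2020.

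[8] J. Killingback, V. Ingale, H. Zamani, C. Musco. Quantifying and expanding the theoretical capacity of late-interaction retrieval models. arXiv preprint, July 2026.

[9] D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation* 29, 1975.

[10] P. Koiran, E. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences* 54, 1997.

[11] A. Kripfganz, R. Schulze. Piecewise affine functions as a difference of two convex functions. *Optimization* 18, 1987.

[12] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[13] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
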